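# The Exact Price of Anarchy for Unilateral Network Formation in an Adversary Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Kliemann's adversary model with unilateral link formation. There are $n\ge 3$ players who buy links at price $\alpha>0$. One link is then destroyed at random, and each player is charged the expected number of players she can no longer reach. The best known bounds on the price of anarchy of pure Nash equilibria are $10+o(1)$ if the link is chosen uniformly, and $8+o(1)$ if it is chosen uniformly among those separating the most pairs.

As the main result, we determine both constants. The worst case over $\alpha$ lies between $3-7/n$ and $3-3/n$ for the first adversary. For the second it is at most $21/5-2/n$, and at least $21/5-30/n$ if $n\ge 28$. For an arbitrary adversary destroying one link we prove the bound $1+3\min\{n,\sqrt{n/\alpha}\}$. This is tight up to a constant factor when the adversary may depend on $n$ and $\alpha$.

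## 1 Network Formation

A network formation game has the vertices of a graph as its *players*. Each player pays a *building cost* of $\alpha$ per link that she buys, and an *indirect cost* determined by the resulting graph. Under *unilateral link formation* she needs nobody's consent to buy a link. The *price of anarchy* compares the total cost of the worst Nash equilibrium with the least possible total cost.

In the *adversary model* of Kliemann [1, 2], indirect cost measures robustness against the loss of one link. The *simple-minded* adversary picks this link uniformly at random. The *smart* adversary picks it uniformly among the links whose loss separates the most pairs of players. The main result of [2] bounds the unilateral price of anarchy by $10+o(1)$ and $8+o(1)$, respectively. No matching lower bounds are given there, and a tight bound for a general adversary is posed as an open problem.

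**Our Contribution.** We determine both constants and solve that open problem. All results concern unilateral link formation, pure equilibria, and one destroyed link. In the table, $M=\min\{n,\sqrt{n/\alpha}\}$, and the upper bounds hold for all $n\ge3$ and $\alpha>0$.

| Adversary | Bound in [2] | New upper bound | New lower bound |
|---|---|---|---|
| simple-minded | $10+o(1)$ | $3-3/n$ | $3-7/n$, at $\alpha=1+2/n$ |
| smart | $8+o(1)$ | $21/5-2/n$ | $21/5-30/n$, for $n\ge28$ and some $\alpha\approx 5n/36$ |
| general | $O(1+n/\alpha)$, if equilibria have $O(n)$ links | $1+3M$ | $M/15$, for $M\ge 20$ and an adversary depending on $n,\alpha$ |

These are Theorems 7.4, 8.5 and 6.1. The first two lines show that the worst case of the smart adversary is the larger one for large $n$, although its earlier upper bound was the smaller one.

We also study the dependence on $\alpha$. For the simple-minded adversary, the price of anarchy is $1+(2+o(1))\min\{1,(\log_2 n)/\alpha\}$ when $n$ and $\alpha$ both tend to infinity (Theorem 7.6). For the smart adversary, it converges to $2+\lfloor\alpha\rfloor/\alpha$ for each fixed $\alpha$, and to $3$ if $\alpha\to\infty$ and $\alpha/n\to0$ (Theorem 8.6).

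The two constants cannot be obtained by bounding building cost and indirect cost separately, since building cost alone can approach twice the optimum. We therefore bound them jointly. Each link outside a spanning tree is charged to a set of players, and the equilibrium conditions show that these charges are covered by savings in indirect cost.

**Open Problems.** We do not determine the limit of the price of anarchy for the simple-minded adversary at fixed $\alpha$, nor for the smart adversary as a function of $\alpha/n$. It would also be interesting to characterize the adversaries with bounded price of anarchy.

## 2 Model Framework

Let $V$ be a set of $n\ge3$ players. We use "player" and "vertex" interchangeably, and likewise "link" and "edge". A *strategy* of $v$ is a set $S_v\subseteq V\setminus\{v\}$. A strategy profile $S$ yields the graph $G=G(S)$ in which $\{v,w\}$ is an edge if $w\in S_v$ or $v\in S_w$. We write $m$ for its number of edges. Individual and social cost are
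$$C_v(S)=\alpha|S_v|+I_v(G),\qquad C(S)=\sum_{v\in V}C_v(S),$$
where the indirect cost $I_v$ is defined in the next section.

A profile is a *Nash equilibrium* (NE) if no player can strictly lower her cost by changing her own strategy. Requesting a link that the other endpoint pays for is wasteful. So every link of a NE has a unique *owner*, and deviations with such requests can be ignored when we verify an equilibrium.

Let $\mathrm{OPT}$ be the minimum social cost. The *ratio* of $S$ is $C(S)/\mathrm{OPT}$. The *price of anarchy* $\mathrm{PoA}(n,\alpha)$ is the largest ratio of a NE. Logarithms have base $2$.

## 3 Adversary Model

An *adversary* specifies a probability distribution $\Pr_G$ on the edges of each connected graph $G$. The *relevance* $\mathrm{rel}(e,v)$ is the number of vertices that $v$ cannot reach in $G-e$. The indirect cost, also called *disconnection cost*, is
$$I_v(G)=\sum_{e}\Pr\nolimits_G(e)\,\mathrm{rel}(e,v).$$
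It is $\infty$ if $G$ is disconnected, so equilibria are connected.

For a bridge $e$, let $\nu(e)$ be the size of a smaller component of $G-e$. For other edges let $\nu(e)=0$. Then $\mathrm{rel}(e,v)\ge\nu(e)$ for all $v$. The *separation* of $e$ is
$$\mathrm{sep}(e)=\sum_v\mathrm{rel}(e,v)=2\nu(e)(n-\nu(e)).$$
The edges of maximum separation, equivalently of maximum $\nu$, are *critical*. The simple-minded adversary is uniform on all edges, and the smart adversary is uniform on the critical ones. Both are *symmetric*: within a graph, edges of equal separation have equal probability.

We use two facts from [2, Sec. 7]. For a symmetric adversary and $n\ge 9$, a NE exists for every $\alpha$. For every adversary,
$$\mathrm{OPT}=\min\{n\alpha,\ (n-1)(\alpha+2)\}.$$
In particular $(n-1)\alpha\le\mathrm{OPT}\le n\alpha$.

**3.1 Remark.** *For every adversary, $\mathrm{OPT}=n\alpha$ or every NE has ratio less than $2$.*

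*Proof.* If $\mathrm{OPT}\neq n\alpha$, then $\alpha>2(n-1)$. Disconnection cost in a connected graph is at most $n-1$, so the owner of a non-bridge would sell it. Hence a NE is a tree. Since $\mathrm{sep}(e)\le n^2/2$, its ratio is at most $1+n^2/(4(n-1)^2)<2$. ∎

## 4 Related Work

Fabrikant et al. [5] began the study of the price of anarchy in network creation in 2003, with distances as indirect cost. Kliemann proved constant bounds for the two adversaries above in 2011 [1] and lowered the constants in 2012 [2]. In 2013 he treated bilateral link formation [3].

Kliemann, Shirazi Sheykhdarabadi and Srivastav [4] studied swap equilibria of the model, which have neither link prices nor owners. Chauhan et al. [6] combined a random link failure with distance costs. Goyal et al. [7] and Doubez, Lenzner and Wunderlich [8] considered attacks that spread from a vertex. These later works concern other games or other equilibrium concepts. To our knowledge, the bounds of [2] have remained the best published ones for the present game.

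### Comparison of Our Methods with Related Work

Several ingredients come from earlier work.

- The bridge tree is from [1, 2], and it is rooted at a centroid in [3].
- Redirecting a link so that it closes a cycle through a bridge is used in [2, 4]. Lemma 7.3 is a quantitative form of this move.
- The choice of endpoints in Lemma 8.2, and its one-link case, follow [2, Sec. 9]. The constant $21/5$ comes from buying two links at once. A tree with three large branches also appears in the bilateral lower bound of [2].
- The centroid argument for logarithmic depth (Lemma 7.5) is known for trees under distance costs [9, 10, 11]. Outward-directed binary trees serve as equilibria in [9, 12].
- Equilibria with $2n-4$ links occur in the model of [7]. For that model, [8] designs an attacker to stabilize one bad network, as we do in Section 6.

## 5 The Rooted Bridge Tree

Let $G$ be connected. Deleting all bridges leaves the *bridgeless connected components* (BCCs). Contracting each BCC in $G$ gives the *bridge tree*.

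Weight each BCC by its number of vertices and fix a centroid $Z$ of this tree, called the *root*. The vertex sets $T_1,T_2,\dots$ of the components of $G-Z$ are the *branches*. We order them so that their sizes satisfy
$$n/2\ge t_1\ge t_2\ge\cdots,$$
where $T_i=\emptyset$ and $t_i=0$ if there are fewer than $i$ branches. Exactly one edge leaves each branch. We call it the *stem* of the branch.

For a bridge $e$, let $V_e$ be the vertex set of the component of $G-e$ that avoids $Z$. It is contained in a branch, so $|V_e|=\nu(e)$. Any two such sets are nested or disjoint. We have $\mathrm{rel}(e,v)=n-\nu(e)$ if $v\in V_e$, and $\mathrm{rel}(e,v)=\nu(e)$ otherwise.

Suppose that $G$ has a bridge and that exactly $k$ branches have the maximum size $s=t_1$. We call these branches *critical*, since their stems are precisely the critical edges. For the smart adversary,
$$I_v(G)=\begin{cases}s+\dfrac{n-2s}{k}&\text{if $v$ is in a critical branch,}\\[1mm] s&\text{otherwise,}\end{cases}\qquad\quad \sum_vI_v(G)=2s(n-s).\tag{1}$$

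Our upper bounds use the following way of counting edges. Fix a spanning tree $F$ of $G$, rooted at a vertex $r\in Z$. For $u\ne r$, let $f_u$ be the edge from $u$ to its parent, and let $F_u$ consist of $u$ and its descendants. The $c=m-n+1$ edges outside $F$ are *surplus* edges. Each of them closes a fundamental cycle with $F$. For a surplus edge $e$, put
$$P(e)=\{u\neq r:\ f_u\text{ is on the fundamental cycle of $e$ and on no other fundamental cycle}\}.$$

**5.1 Proposition.**

1. *The sets $P(e)$ are pairwise disjoint, and $P(e)$ lies in the BCC that contains $e$.*
2. *The bridges of $G-e$ are the bridges of $G$, which split $V$ as before, and the edges $f_u$ with $u\in P(e)$, which split off $F_u$.*
3. *If $e$ lies in a branch $T$, then $F_u\subsetneq T$ for all $u\in P(e)$.*

*Proof.* Disjointness holds by definition, and each $u\in P(e)$ is on a cycle with $e$. The bridges of any graph containing $F$ are the edges of $F$ on no fundamental cycle, which gives (2). For (3), write the stem of $T$ as $f_b$, so that $T=F_b$. Each $u\in P(e)$ is in $T$, and $u\ne b$ because $f_b$ is a bridge of $G$. ∎

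Our lower bounds use *outward* profiles. In these, every edge has one owner, and each bridge $e$ is owned by its endpoint outside $V_e$.

Suppose that a player $v$ deviates from an outward profile and that the new graph $G'$ is connected. The sets $V_e$ of the bridges she owned are disjoint, and no link of another player leaves them. So her new strategy contains a link into each of them. Choose one such link for each set and call it a *replacement*; it may be the old link. Her other links in $G'$ are *free*.

**5.2 Lemma.** *In this situation, let $j$ be the number of free links. Let $G$ have $k\ge1$ critical branches of size $s$. The following hold for the smart adversary.*

1. *If $j\le k-2$, or if $j\le k-1$ and $v$ is in no critical branch, then $I_v(G')\ge s$.*
2. *If $v$ is in a branch, $V_e$ is contained in another branch, and no free link ends in $V_e$, then $I_v(G')\ge|V_e|$.*
3. *If $v$ owned only bridges and $j=0$, then $I_v(G')=I_v(G)$.*

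*Proof.* If $v\in Z$, each replacement stands in for a stem. Otherwise all replacements stay inside the branch of $v$.

In (1), some critical branch contains neither $v$ nor the end of a free link. Exactly one edge of $G'$ leaves this branch. In (2), exactly one edge of $G'$ leaves $V_e$. Both claims follow because, for the smart adversary, $I_v(G')$ is at least the largest $\nu$-value in $G'$. In (3), $Z$ is a root of $G'$ with the same branches, so the formula (1) for $I_v$ gives the same value. ∎

## 6 A Tight Bound for a General Adversary

**6.1 Theorem.** *Let $M=\min\{n,\sqrt{n/\alpha}\}$.*

1. *For every adversary, each NE has ratio at most $1+3M$.*
2. *For all $n,\alpha$ with $M\ge20$, some symmetric adversary has a NE of ratio at least $M/15$.*

*Hence, for $n\ge9$, the worst price of anarchy over all adversaries is $\Theta(1+M)$.*

*Proof.* (1) First let $t=\sqrt{n\alpha}\ge1$, so that $M=t/\alpha$. Fix a spanning tree $F$ of the equilibrium graph, and let $d_v$ be the number of its edges owned by $v$.

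Root $F$ at $v$. Call $u\neq v$ *heavy* if its subtree has more than $t$ vertices. The heavy vertices without a heavy child have disjoint subtrees, so there are at most $n/t$ of them. Each has a child, since $t\ge1$.

Let $v$ keep only her links in $F$ and request a link to one child of each of these vertices. The parent edge of every heavy vertex is then on a cycle. So every remaining bridge has relevance at most $t$ for $v$. The equilibrium condition gives
$$C_v\le\alpha d_v+\alpha n/t+t=\alpha d_v+2t.$$
Thus $C\le(n-1)\alpha+2nt$, and the ratio is at most $1+\frac{2n}{n-1}M\le1+3M$.

Now let $n\alpha<1$, so that $M=n$. If $v$ has no neighbor of degree one, then linking to all players puts every edge on a triangle. Hence $C_v\le(n-1)\alpha$. If $v$ has a neighbor $w$ of degree one, this bound applies to $w$. Moreover $\mathrm{rel}(e,v)\le\mathrm{rel}(e,w)$ for all $e$, so $C_v\le(n-1)\alpha+I_w\le2(n-1)\alpha$. The ratio is therefore at most $2n$.

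(2) Put
$$s=\lceil\sqrt{n\alpha}\,\rceil,\qquad k=\lfloor(n-3)/s\rfloor,\qquad \varepsilon=\frac{M\alpha}{15s}.$$
Then $M\alpha\le s\le2n/M\le n/10$, so $\varepsilon<1$. Also $k-2\ge M/2-6\ge M/5$.

Start with a triangle in which each vertex owns one edge. To one of its vertices attach $k$ stars of $s$ vertices each, by their centers. Attach the fewer than $s$ remaining vertices to it as leaves. Let the profile be outward, and call the graph $G^*$.

On graphs isomorphic to $G^*$, the adversary destroys a uniformly random critical edge with probability $\varepsilon$, and a uniformly random triangle edge otherwise. On all other graphs it acts as the smart adversary. This adversary is symmetric. Since $n-2s\le2ks$, equation (1) gives
$$I_v(G^*)\le3\varepsilon s=M\alpha/5\le s/5\qquad\text{for all }v.$$

Consider a deviation of $v$ to a connected graph $G'$. Suppose first that $G'\cong G^*$. Then her number of links is unchanged. If she is not on the triangle, all her links lead to vertices of degree one and must be kept, so nothing has changed. If she is on the triangle, her disconnection cost $\varepsilon s$ was already the least one occurring in $G^*$.

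Otherwise she faces the smart adversary in $G'$. She owned at most one non-bridge. With $j\le k-2$ free links, she saves at most $\alpha\le s/20$, and her disconnection cost rises to at least $s$ by Lemma 5.2(1). With $j\ge k-1$, her building cost rises by at least $(k-2)\alpha\ge I_v(G^*)$.

So the profile is a NE. Its total disconnection cost is $2\varepsilon s(n-s)\ge\varepsilon sn=n\alpha M/15$. ∎

## 7 Simple-Minded Adversary

Write $R(v)=\sum_e\mathrm{rel}(e,v)$, so that $I_v=R(v)/m$. The bridges between $v$ and the root contribute
$$g(v)=\sum_{e:\,v\in V_e}(n-\nu(e))$$
to $R(v)$. The function $g$ is constant on each BCC and vanishes on $Z$. Double counting gives
$$\sum_v g(v)=\sum_e\nu(e)(n-\nu(e)),\qquad\text{hence}\qquad\sum_vI_v=\frac2m\sum_vg(v).\tag{2}$$

### Bounding Cost Changes

Fix a NE and use the notation of Section 5. We derive one inequality each from buying, selling and redirecting a link.

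A vertex in a branch $T$ has at most one neighbor outside $T$, while at least $\lceil n/2\rceil\ge2$ vertices lie outside $T$. So it always has a non-neighbor there.

**7.1 Lemma.** *We have $g(v)\le m\alpha$ for all $v$, and $g(v)+t_i\le m\alpha$ for all $v\notin T_i$.*

*Proof.* Suppose that one new link of $v$ lowers $R=R(v)$ by $\Delta\le R$. As she does not buy it,
$$\alpha\ge\frac Rm-\frac{R-\Delta}{m+1}\ge\frac\Delta m.$$
Let $v$ be in a branch. A link to a non-neighbor outside that branch achieves $\Delta\ge g(v)$. A link into another branch $T_i$ also puts the stem of $T_i$ on a cycle, so it achieves $\Delta\ge g(v)+t_i$.

If $v\in Z$, then $g(v)=0$, and any $w\in T_i$ shows $t_i\le n-t_i\le g(w)\le m\alpha$. ∎

**7.2 Lemma.** *Every surplus edge $e$ satisfies $|P(e)|>(m-4)\alpha/(n-1)$ and $P(e)\ne\emptyset$.*

*Proof.* Let $v$ own $e$. By $\nu\le n/2$, equation (2) and Lemma 7.1,
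$$R(v)\le g(v)+\sum_f\nu(f)\le g(v)+\frac2n\sum_{w\neq r}g(w)<3m\alpha.$$
By Proposition 5.1, selling $e$ raises $R(v)$ by some $\Delta\le(n-1)|P(e)|$. As $v$ keeps $e$,
$$\alpha\le\frac{R(v)+\Delta}{m-1}-\frac{R(v)}m=\frac{\Delta+R(v)/m}{m-1}<\frac{\Delta+3\alpha}{m-1}.$$
This proves the first claim, and the second if $m\ge4$. If $m=3$, the graph is a triangle and $|P(e)|=2$. ∎

**7.3 Lemma.** *If a surplus edge $e$ lies in a branch $T$, then $g(u)\le|P(e)|\,(|T|-1)$ for all $u\in P(e)$.*

*Proof.* Let the owner $v$ of $e$ exchange it for a link to a non-neighbor outside $T$. This changes neither $m$ nor her building cost. All old bridges $f$ with $v\in V_f$ are now on a cycle, which lowers $R(v)$ by $g(v)$. No other old bridge gains relevance.

By Proposition 5.1, each new bridge is an edge $f_w$ with $w\in P(e)$ and $F_w\subsetneq T$. If $v\in F_w$, the new link puts $f_w$ on a cycle. Otherwise its relevance for $v$ is $|F_w|\le|T|-1$.

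As the exchange is not profitable, $g(v)\le|P(e)|(|T|-1)$. Finally, each $u\in P(e)$ is in the BCC of $v$, so $g(u)=g(v)$. ∎

### Bounding the Price of Anarchy

**7.4 Theorem.** *For the simple-minded adversary, every NE has social cost at most $3(n-1)\alpha$. For all $n\ge3$,*
$$3-\frac7n\ \le\ \sup_{\alpha>0}\mathrm{PoA}(n,\alpha)\ \le\ 3-\frac3n .$$

*Proof.* Define the *slack* $\sigma(u)=m\alpha-g(u)\ge0$, and let $\Sigma=\sum_{u\ne r}\sigma(u)$. By (2),
$$C=(n-1+c)\,\alpha+\frac2m\sum_{u\ne r}g(u)=3(n-1)\alpha+\frac{cm\alpha-2\Sigma}{m}.$$
So we have to show $cm\alpha\le2\Sigma$.

For each surplus edge $e$, spread the amount $m\alpha$ evenly over $P(e)$, which is nonempty by Lemma 7.2. These sets are disjoint and $g$ vanishes on $Z$. Hence Lemma 7.3 gives
$$cm\alpha=\sum_{e\text{ surplus}}\ \sum_{u\in P(e)}\frac{\sigma(u)+g(u)}{|P(e)|}\le\Sigma+\sum_it_i(t_i-1).\tag{3}$$
By Lemma 7.1, the slack is at least $t_1$ outside $T_1$ and at least $t_2$ inside $T_1$. Also $\sum_{i\ge2}t_i\le n-1-t_1$. Therefore
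$$
\begin{aligned}
\Sigma-\sum_it_i(t_i-1)&\ge t_1(n-1-t_1)+t_1t_2-t_1(t_1-1)-t_2(n-1-t_1)\\
&=(t_1-t_2)(n-2t_1)+t_2\ \ge\ 0.
\end{aligned}
$$
Together with (3), this proves $C\le3(n-1)\alpha$. The upper bound on the ratio follows by Remark 3.1.

For the lower bound, let $\alpha=1+2/n$ and take a star whose center owns all links. The center has no other strategy of finite cost. A leaf that buys $j\ge1$ links lowers her disconnection cost by
$$\frac{2n-3}{n-1}-\frac{n-2-j}{n-1+j}=1+\frac{j(2n-3)}{(n-1)(n-1+j)}\le1+\frac{2j}n\le j\alpha.$$
So the star is a NE. Its ratio is
$$\frac{(n-1)(\alpha+2)}{n\alpha}=\Big(1-\frac1n\Big)\Big(3-\frac4{n+2}\Big)\ge3-\frac7n.\qquad∎$$

### Dependence on the Link Cost

Ratios close to $3$ occur up to $\alpha\approx\log n$. For larger $\alpha$, the following depth bound takes effect.

**7.5 Lemma.** *The rooted bridge tree of a NE has depth at most $1+\log n$.*

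*Proof.* Let $e',e,e''$ be consecutive edges on a path leading away from the root. Write $e=\{a,b\}$ with $b\in V_e$.

Suppose that $b$ owns $e$. She can exchange it for a link to the endpoint of $e'$ outside $V_{e'}$. For her, the new link has the same relevance as $e$. The only relevance that changes is that of $e'$, which falls from $n-\nu(e')\ge n/2$ to $\nu(e')-\nu(e)<n/2$. This contradicts the NE property.

So $a$ owns $e$. She can exchange it for a link to the endpoint of $e''$ in $V_{e''}$. This changes only the relevance of $e''$, from $\nu(e'')$ to $\nu(e)-\nu(e'')$. Hence $\nu(e'')\le\nu(e)/2$.

A path $e_1,\dots,e_d$ from the root with $d\ge2$ therefore satisfies $1\le\nu(e_d)\le\nu(e_2)/2^{d-2}\le n/2^{d-1}$. ∎

**7.6 Theorem.** *Let $\lambda=\min\{\alpha,\log n\}\ge7$. For the simple-minded adversary,*
$$1+\frac{2\lambda-14}{\alpha+2}\ \le\ \mathrm{PoA}(n,\alpha)\ \le\ 1+\frac{2\lambda+4}{\alpha}.$$

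*Proof.* If $\lambda=\alpha$, the upper bound follows from Theorem 7.4. So let $\lambda=\log n$ and consider a NE. By Lemma 7.5, $g(v)\le m(1+\log n)$. By (2), the total disconnection cost is then at most $2(n-1)(1+\log n)$. If $c>0$, then $m\ge n\ge7$, and Lemma 7.2 gives $|P(e)|>\alpha/2$ for each surplus edge. Thus $c\alpha\le2(n-1)$. Altogether $C\le(n-1)(\alpha+4+2\log n)$, as required.

For the lower bound, put $h=\lfloor\lambda\rfloor-2$. Then $\alpha\ge h+2$ and $2^h\le n/4$. Let $B(0)$ be empty, and let $B(s)$ be the tree whose root has the subtrees $B(\lfloor s/2\rfloor)$ and $B(\lceil s/2\rceil-1)$. It has $s$ vertices. Its root is a centroid, and so minimizes the sum of distances within $B(s)$.

Write $n-1$ as a sum of integers $s$ with $2^{h-1}\le s<2^h$. Join a vertex $r$ to the roots of the corresponding trees $B(s)$, and let the profile be outward. The resulting tree $G$ has depth at most $h$. Along a downward path, $\nu$ at least halves in each step, so its values sum to at most $n$.

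We show that this is a NE. Let $v$ deviate with $j$ free links. Her replacements alone give a tree $G_0$. In a tree, $R(v)$ is the sum of distances from $v$. By the centroid property, its value in $G_0$ is at least its value $R$ in $G$.

Each free link puts one path of $G_0$ starting at $v$ on a cycle. The relevances along such a path sum to at most $(h+1)n$:

- If the path starts with a replacement, it has at most $2h$ edges, each of relevance at most $n/2$.
- Otherwise it is a path of $G$, consisting of at most $h$ upward edges followed by a downward path.

Since $R\le2h(n-1)\le n(n-1)$, her disconnection cost falls by at most
$$\frac R{n-1}-\frac{R-j(h+1)n}{n-1+j}\le j\Big(\frac{R}{n(n-1)}+h+1\Big)\le j\alpha.$$
So the deviation is not profitable.

A branch of size $s$ has fewer than $2^i$ vertices of depth at most $i$. Its depths therefore sum to at least $\sum_{i=0}^{h-1}(s-2^i)\ge(h-2)s$. Moreover $g(v)\ge n\cdot\mathrm{depth}(v)-n$. By (2), the total disconnection cost is at least $2n(h-3)$. Dividing the social cost by $(n-1)(\alpha+2)\ge \mathrm{OPT}$ gives a ratio of at least $1+(2h-8)/(\alpha+2)$. The claim follows from $h\ge\lambda-3$. ∎

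## 8 Smart Adversary

Fix a NE and let $z=|Z|$. If there is a bridge, let $k$ be the number of critical branches and $s$ their size.

### Bounding the Price of Anarchy

**8.1 Lemma.** *A NE has at most $n+z-2$ edges.*

*Proof.* Let $e$ be a surplus edge. If $P(e)=\emptyset$, selling $e$ creates no bridge. If $e$ lies in a branch, selling it creates only bridges with $\nu<s$, by Proposition 5.1. In either case the owner would save $\alpha$ at unchanged disconnection cost. So the sets $P(e)$ are disjoint nonempty subsets of $Z\setminus\{r\}$, and $c\le z-1$. ∎

With Remark 3.1, it follows that a bridgeless NE has ratio less than $2$. In the next three lemmas we assume that there is a bridge. By (1) and Lemma 8.1,
$$\frac{C}{n\alpha}\le\rho-\frac2n,\qquad\text{where}\quad\rho=1+\frac zn+\frac{2s(n-s)}{n\alpha}.\tag{4}$$

**8.2 Lemma.** *For $\ell=2$, and also for $\ell=3$ if $k\ge3$,*
$$(\ell-1)\,\alpha\ \ge\ s+\frac{n-2s}k-\max\{s/2,\ t_{\ell+1}\}.$$

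*Proof.* For a nonempty branch $T_i$, consider the sets $V_e\subseteq T_i$ with $|V_e|>t_i/2$. They include $T_i$ itself. They intersect pairwise, so they are nested. Choose $y_i$ in the smallest one. If $T_2=\emptyset$, let $y_2$ be a non-neighbor of $y_1$ in $Z$, which exists since then $z\ge2$.

Let $y_1$ buy links to $y_2,\dots,y_\ell$. Every bridge $e$ for which $V_e$ contains one of $y_1,\dots,y_\ell$ is now on a cycle. So each remaining bridge has relevance $|V_e|$ for $y_1$. This is at most $s/2$ within $T_1,\dots,T_\ell$, and at most $t_{\ell+1}$ elsewhere. Her former disconnection cost is given by (1), and her gain is at most $(\ell-1)\alpha$. ∎

**8.3 Lemma.** *If $k\le2$, then $\rho\le4$ and $\alpha\ge n/6$.*

*Proof.* Apply Lemma 8.2 with $\ell=2$. If $k=1$, it gives $\alpha\ge(n-s)/2$, because $s\le n-s$ and $2t_3\le n-s$. If $k=2$ and $t_3\le s/2$, it gives the same inequality. In both cases $\alpha\ge n/4$ and $\rho\le2+4s/n\le4$.

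In the remaining case, $k=2$ and $\alpha\ge n/2-t_3$. Put $\tau=t_3/n\le1/3$. Then $\alpha\ge n/6$. From $z/n\le1-3\tau$ and $2s(n-s)\le n^2/2$ we get
$$\rho\le2-3\tau+\frac1{1-2\tau}.$$
The right side is convex on $[0,1/3]$, with values $3$ and $4$ at the endpoints. ∎

**8.4 Lemma.** *If $k\ge3$, then*
$$\rho\le2+\frac s\alpha\qquad\text{and}\qquad\frac s\alpha\le\frac{ks}{n-2s}\le\frac k{k-2}.$$

*Proof.* Here $t_3=s$, so Lemma 8.2 with $\ell=2$ gives $k\alpha\ge n-2s$. Together with $n\ge ks$, this proves the second claim. It also gives $z\le n-ks\le n-s(n-2s)/\alpha$. Substituting this into the definition of $\rho$ proves the first. ∎

**8.5 Theorem.** *For the smart adversary, every NE has ratio at most $21/5-2/n$. For each $n\ge28$, there are a link cost $\alpha$ and a NE with ratio at least $21/5-30/n$.*

*Proof.* By Remark 3.1 and (4), the upper bound follows once we show $\rho\le21/5$. Put $x=s/n$. Lemma 8.3 gives $\rho\le4$ if $k\le2$. Lemma 8.4 gives $\rho\le4$ if $k\ge4$, and also if $k=3$ and $x\le2/7$.

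It remains to treat $k=3$ and $2/7<x\le1/3$. Here $t_4\le n-3s<s/2$. Lemma 8.2 with $\ell=3$ yields
$$2\alpha\ge\frac s2+\frac{n-2s}3,\qquad\text{that is,}\qquad\frac\alpha n\ge\frac{2-x}{12}.$$
Since $z/n\le1-3x$,
$$\rho\le2-3x+\frac{24x(1-x)}{2-x}.$$
The right side has derivative $21-48/(2-x)^2$, which is positive on $[0,1/3]$. Its value at $x=1/3$ is $21/5$.

For the lower bound, write $n=6p+4+q$ with $p\ge4$ and $0\le q\le5$. Build a tree as follows. A root has three children $u_1,u_2,u_3$, and $q$ further children that are leaves. Each $u_i$ has two children, and each of these is the center of a star on $p$ vertices. Let the profile be outward, and put
$$\alpha=\frac{5p+5+q}6=\frac{5n+10+q}{36}.$$
There are $k=3$ critical branches of size $s=2p+1$. By (1), their players have disconnection cost $I^*=(8p+5+q)/3$, and all other players have disconnection cost $s$. Using $q\le p+1$ for the first inequality, we have
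$$I^*-s\le\alpha,\qquad I^*-p=2\alpha,\qquad I^*\le4\alpha,\qquad s\le3\alpha.$$

All edges are bridges, so a deviation with $j$ free links raises the building cost by $j\alpha$. A player outside the critical branches gains nothing if $j\le2$, by Lemma 5.2(1). If $j\ge3$, she gains at most $s\le j\alpha$. For a player in a critical branch there are four cases.

- If $j=0$, she gains nothing, by Lemma 5.2(3).
- If $j=1$, she gains at most $I^*-s\le\alpha$, by Lemma 5.2(1).
- If $j\in\{2,3\}$, one of the four stars in the other two critical branches receives no free link. By Lemma 5.2(2), she gains at most $I^*-p=2\alpha$.
- If $j\ge4$, she gains at most $I^*\le4\alpha$.

So the tree is a NE. We have $s\ge(n-6)/3$, $n-s\ge2n/3$ and $\alpha\le5(n+3)/36$. Hence its ratio is at least
$$\frac{n-1}n+\frac{2s(n-s)}{n\alpha}\ge1-\frac1n+\frac{16}5\cdot\frac{n-6}{n+3}\ge\frac{21}5-\frac{30}n.\qquad∎$$

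### Dependence on the Link Cost

The equilibrium above has a link cost linear in $n$. For sublinear link cost the price of anarchy is smaller.

**8.6 Theorem.** *Consider the smart adversary and let $n\to\infty$.*

1. *For each fixed $\alpha>0$, we have $\mathrm{PoA}(n,\alpha)\to2+\lfloor\alpha\rfloor/\alpha$.*
2. *If $\alpha\to\infty$ and $\alpha/n\to0$, then $\mathrm{PoA}(n,\alpha)\to3$.*

*Proof.* Throughout, $n$ is sufficiently large. In particular $\alpha<n/6$ and $\mathrm{OPT}=n\alpha$.

A bridgeless NE has ratio less than $2$. Any other NE has $k\ge3$, by Lemma 8.3. By Lemma 8.4, its ratio is at most $2+s/\alpha$, and $s\le3\alpha$. The same lemma then gives
$$\frac s\alpha\le\frac n{n-2s}\le\frac n{n-6\alpha}\to1.$$
For fixed $\alpha$, the integer $s$ is therefore eventually at most $\lfloor\alpha\rfloor$. This proves both upper bounds.

For the lower bounds, first let $\alpha<1$. Take $K_{2,n-2}$, where each vertex of degree two owns both of its links. All disconnection costs are zero, so only a strategy with fewer links could be better. A player who goes from two links to one hangs on the only bridge and has disconnection cost $n-1>\alpha$. So this is a NE, with ratio $2-4/n$.

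Now let $\alpha\ge1$ and $s=\lfloor\alpha\rfloor$. We use outward profiles with $k\ge3$ critical branches of size $s$ and with $(n-2s)/k\le\alpha$. By (1), all players then have $I_v\le s+\alpha\le2\alpha$. A player who owns only bridges cannot improve. With $j=0$ free links this is Lemma 5.2(3), with $j=1$ it follows from Lemma 5.2(1), and with $j\ge2$ it follows from $I_v\le2\alpha$.

*Case 1: $\alpha$ is a fixed integer, or $\alpha\to\infty$.* Attach $k=\lfloor(n-1)/s\rfloor$ trees of $s$ vertices each to a single root vertex. Attach the remaining vertices to the root as leaves. Then $(n-2s)/k<s\le\alpha$, and all edges are bridges. So this is a NE. Its ratio is
$$\frac{n-1}n+\frac{2s(n-s)}{n\alpha}\to3.$$

*Case 2: $\alpha>1$ is fixed and not an integer.* Put $k=\lceil n/\alpha\rceil$ and $q=n-ks-2$. Since $q/k\to\alpha-s\in(0,1)$, we have $3\le q\le k$. Let the root be $K_{2,q}$, in which each of the $q$ *middle* vertices owns its links to the two *hubs*. Attach one tree of $s$ vertices to each middle vertex, and $k-q$ such trees to a hub.

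Only a middle vertex $v$ remains to be checked. She owns two non-bridges and has $I_v=s<\alpha$. So $j\ge3$ free links are not profitable. Neither are $j=2$, by Lemma 5.2(1). With $j=0$, the graph is disconnected.

With $j=1$, the remaining $K_{2,q-1}$ is a root of the new graph. The branch containing $v$ has $s+1$ or $2s+1$ vertices, and all other branches have $s$. Her disconnection cost is then at least $n-2s-1>s+\alpha$.

So the profile is a NE. It has $2n-ks-4$ edges, and its ratio is
$$\frac{2n-ks-4}n+\frac{2s(n-s)}{n\alpha}\to2+\frac s\alpha.\qquad∎$$
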